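\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp limits to the control of wealth inequalities\\ through binary trades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent D\"uring, Pareschi and Toscani showed that a feedback acting on binary trades can raise the Pareto index of a kinetic model of wealth. For bounded market risk, we determine the best tail that any such feedback can produce. We require only that the feedback is a transfer between the two traders, that it is fixed before the risk is revealed, and that it keeps wealth nonnegative. For the risk $\pm\mu$ there are three regimes. If $\mu\le1/2$, the thinnest stationary tail is of Weibull type, with exponent $\log2/\log(1+\mu)$; for $\mu>1/3$ only nonlinear controls reach it. If $1/2<\mu<\mu_c\approx0.7799$, a power tail is unavoidable, and we identify the largest possible index. If $\mu\ge\mu_c$, wealth condenses under every control (in time average when $\mu=\mu_c$). When the uncontrolled index lies in $(1,2)$ and $\mu+\mu^2\le1$, we also find an exact threshold for the mean square transfer. Below it no control changes the index, and any budget above it suffices for the best tail.
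\end{abstract}

\noindent{\bf Keywords}: Wealth distribution, kinetic models, feedback control, Pareto tails, wealth condensation, top wealth shares, smoothing transform.

\section{Introduction}

Risky investment concentrates wealth, and transfers from the rich to the poor work against this concentration. In judging a transfer policy one wants to know how much inequality it removes, and also how much would remain under the best policy built from the same instruments. The second question calls for bounds that hold for all policies at once.

Kinetic models offer a precise setting for it. In the model of Cordier, Pareschi and Toscani (CPT) \cite{CPT}, two agents exchange a fraction of their wealth, and each bears a risk proportional to what he owns. Depending on the parameters, the distribution of wealth develops a slim tail, develops a Pareto tail, or condenses \cite{DMT,MT}. Since the trades are linear, the steady states are fixed points of a smoothing transform. For these there is a detailed theory of existence \cite{DL,KP}, of power tails \cite{Gu,Liu00} and of Weibull tails \cite{Liu96}.

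Taxation with global redistribution was added to the model in \cite{BST}. D\"uring, Pareschi and Toscani \cite{DPT} proposed instead to control each trade. By instantaneous optimization they obtained a linear feedback from the variance and a bounded feedback from the Gini coefficient, and they computed how the first one moves the boundaries between the three regimes. Later controlled exchange models are reviewed in \cite{GG}. In Fokker--Planck models, superlinear feedbacks are known to turn power tails into slim ones \cite{Fr,PTZ,ZM}. To our knowledge, no bound was available on what an arbitrary control of the CPT trades can achieve at the Boltzmann level.

Here we prove such bounds for bounded risk and construct controls that attain them. We keep the three structural requirements of \cite{DPT}: the budget is balanced within each trade, the control does not see the outcome of the risk, and debts are excluded. Otherwise the control is an arbitrary measurable function of the two wealths. For the risk $\pm\mu$ used in \cite{DPT}, the outcome is Table~\ref{tab}. Its lower bounds hold with constants that do not depend on the control.

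\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Risk & Least share of the richest fraction $\ve$ & Attained by\\
\midrule
$0<\mu\le1/3$ & $\ve\,(\log1/\ve)^{\log_2(1+\mu)}$ & a linear control\\
$1/3<\mu\le1/2$ & $\ve\,(\log1/\ve)^{\log_2(1+\mu)}$ & nonlinear controls only\\
$1/2<\mu<\mu_c$ & $\ve^{1-1/r_*}$ & a linear control\\
$\mu_c\le\mu<1$ & no steady state; wealth condenses & \\
\bottomrule
\end{tabular}
\caption{Least stationary share of total wealth, up to constant factors as $\ve\to0$, for the risk $\pm\mu$. The index $r_*$ is defined in \eqref{rstar}, and $\mu_c$ solves $(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)=\log2$.}
\label{tab}
\end{table}

We then ask what a better tail costs. If the uncontrolled index lies in $(1,2)$ and the risk is not too large, the slightest change of the index and the best possible tail have the same infimal quadratic cost, which is positive and explicit. We also show that a bounded control never changes the index of a model that has a Pareto tail. This applies to the Gini feedback of \cite{DPT}, for which simulations had suggested the opposite.

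Several ingredients come from the linear theory. Sub- and superadditivity of powers are used as in \cite{KP}, and the recursion for the Laplace transform follows \cite{Ha,Liu96}. What allows us to treat all controls is that every admissible trade can be written, pair by pair, as a linear trade with coefficients in a fixed compact set (Lemma~\ref{freeze}). Two results in other settings are close in spirit. Ranade and Sahai \cite{RS} proved that linear feedback is optimal for the moment stability of a scalar system with noisy actuation. Condensation under all unbiased exchange rules is discussed in \cite{CGI}, whereas our rules may favour the poor as much as solvency allows.

Section~2 defines the controls and collects the basic estimates. Section~3 treats the three regimes, and Section~4 the cost. In Section~5 we specialize to the risk $\pm\mu$ and compare with \cite{DPT}.

\section{Admissible controls of binary trades}

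\subsection{The CPT model with a general control}

The risk $\eta$ is a bounded centered random variable with variance $\sigma>0$. The smallest and largest points of its support are $-\ell$ and $h$, and we assume $\ell<1$. The saving propensity is $\lambda\in(0,1)$, and we assume $p:=(1+\lambda)/2\ge\ell$, so that uncontrolled trades create no debts. With independent copies $\eta_1,\eta_2$ of $\eta$, a controlled trade is
\begin{equation}\label{trade}
v^*=D(v,w)+\eta_1v,\qquad w^*=D(w,v)+\eta_2w,
\end{equation}
where $D(v,w)=pv+(1-p)w+u(v,w)$. A Borel control $u$ is \emph{admissible} if $u(w,v)=-u(v,w)$ and $v^*\ge0$ almost surely, for all $v,w\ge0$. Equivalently,
\begin{equation}\label{adm}
D(v,w)+D(w,v)=v+w,\qquad \ell v\le D(v,w)\le v+(1-\ell)w .
\end{equation}
We call either $u$ or $D$ the control. Since $\lambda$ does not appear in \eqref{adm}, it will matter only for the cost. The admissible \emph{linear} controls are
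\[
D_a(v,w)=av+(1-a)w,\qquad a\in[\ell,1].
\]
The uncontrolled model has $a=p$. The variance feedback of \cite{DPT}, with unit time step and strength $\beta\in(0,1)$, has $a=(1+\lambda(1-\beta))/2$.

All wealth distributions $f$ are probability measures on $\R_+$ with unit mean. Throughout, $X$ and $Y$ have law $f$, and $X,Y,\eta$ are independent. Let $Q(f)$ be the law of $X^*=D(X,Y)+\eta X$, which again has unit mean. The Boltzmann equation is
\begin{equation}\label{boltz}
\partial_tf=Q(f)-f,
\end{equation}
understood in integrated form. A \emph{steady state} is a solution of $Q(f)=f$ with unit mean.

We write $M_s=\E X^s$, and $\rho(f)=\sup\{s:M_s<\infty\}\in[1,\infty]$ for the Pareto index. With $F^{-1}$ the quantile function of $f$, the share of wealth held by the richest fraction $\ve$, and the mean wealth of this group, are
\[
\Sigma(\ve)=\int_{1-\ve}^1F^{-1}(z)\,dz,\qquad A(\ve)=\Sigma(\ve)/\ve .
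\]
The function $\Sigma$ is nondecreasing, $A$ is nonincreasing, and $\E[X;G]\le\Sigma(\Pp(G))$ for every event $G$.

For $a\in[\ell,1]$ and $s>0$ put
\[
m_a(s)=\E(a+\eta)^s+(1-a)^s,\qquad H=\min_{a\in[\ell,1]}m_a'(1).
\]
The function $m_a$ is strictly convex and $m_a(1)=1$. If $\ell+h\le1$, then $m_\ell$ is strictly decreasing and $H<0$. Hence exactly one of the following cases occurs:
\[
\text{(C)}\ \ H\ge0,\qquad\text{(P)}\ \ H<0\text{ and }\ell+h>1,\qquad\text{(S)}\ \ \ell+h\le1 .
\]
The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Comparison with linear trades}

For a test function $\phi$ let
\[
T_a\phi(v)=\E\phi\big((a+\eta)v\big)+\phi\big((1-a)v\big).
\]

\begin{lemma}\label{freeze}
Let $D$ be admissible. For each $(v,w)$ there are $a,b\in[\ell,1]$, with $a+b=1+\ell$ and not depending on $\eta_1,\eta_2$, such that
\begin{equation}\label{frozen}
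v^*=(a+\eta_1)v+(1-b)w,\qquad w^*=(b+\eta_2)w+(1-a)v .
\end{equation}
If $\phi\ge0$, $\phi(0)=0$ and $\phi(v)/v$ is nondecreasing, then
\begin{equation}\label{super}
\E\big[\phi(v^*)+\phi(w^*)\big]\ge T_a\phi(v)+T_b\phi(w).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{adm}, $D(v,w)=\ell v+z(v+w)$ for some $z\in[0,1-\ell]$. Take $a=\ell+z$ and $b=1-z$. The assumptions on $\phi$ give $\phi(x+y)\ge\phi(x)+\phi(y)$ for $x,y\ge0$, and \eqref{super} follows from \eqref{frozen}.
\end{proof}

Upper bounds come from an inequality in the other direction. Fix $s>1$ and $a\in[\ell,1]$, and let $\phi_R(v)=\min(v^s,R^{s-1}v)$, with $\phi_\infty(v)=v^s$. The numbers $x=(a+\eta_1)v$, $y=(1-a)w$ and $v^*$ lie in $[0,(1+h)(v+w)]$, where $\phi_R$ has Lipschitz constant at most $C(v+w)^{s-1}$. Moreover,
\[
|v^*-\max(x,y)|\le(1+h)\min(v,w)+|D-D_a|(v,w).
\]
Therefore, with $C$ independent of $R\in(0,\infty]$,
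\begin{equation}\label{upper}
\E\phi_R(v^*)\le\E\phi_R\big((a+\eta)v\big)+\phi_R\big((1-a)w\big)+Ce_s(v,w),
\end{equation}
where
\[
e_s(v,w)=\big(\min(v,w)+|D-D_a|(v,w)\big)(v+w)^{s-1}.
\]
We say that $D$ is \emph{asymptotic to} $D_a$ if $|D-D_a|\le C(1+\min(v,w))$. In that case $e_s\le C\omega_s$, with
\[
\omega_s(v,w)=(1+v)(1+w)^{s-1}+(1+w)(1+v)^{s-1}.
\]

\begin{lemma}\label{tail}
Let $s>1$ and $m_a(s)\le1$, and let $f$ be a steady state of an admissible $D$. If $\E e_s(X,Y)<\infty$, or if $D$ is asymptotic to $D_a$, then $\Pp(X>x)=O(x^{-s})$.
\end{lemma}

\begin{proof}
Suppose first that $\E e_s(X,Y)<\infty$. For finite $R$ the function $\phi_R$ is integrable, so \eqref{upper} and stationarity give $\E[\phi_R(X)-T_a\phi_R(X)]\le C$, uniformly in $R$. The integrand is nonnegative, because
\[
T_a\phi_R(v)\le\min\big(m_a(s)v^s,R^{s-1}v\big)\le\phi_R(v).
\]
The condition $m_a(s)\le1$ forces $a<1$. Put $\vartheta=(1-a)^{-1/2}>1$. For $R\le v\le\vartheta R$ we have $(1-a)v\le R/\vartheta$, whence
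\[
\phi_R(v)-T_a\phi_R(v)\ge(1-a)(1-\vartheta^{1-s})R^{s-1}v\ge cR^s .
\]
Thus $\Pp(R\le X\le\vartheta R)\le CR^{-s}$, and we sum over $R=x\vartheta^j$, $j\ge0$.

Now let $D$ be asymptotic to $D_a$. Since $m_a\le1$ on $[1,s]$, the first part applies to every $s'\in(1,s]$ with $M_{s'-1}<\infty$, and then yields $M_{s'-1/2}<\infty$. Starting from $s'=\min(s,2)$, we reach $s$ in finitely many steps.
\end{proof}

\begin{lemma}\label{exist}
Let $D$ be admissible and continuous. Suppose that for some $s>1$ and $\kappa\in(0,1)$
\begin{equation}\label{drift}
\E\big[(v^*)^s+(w^*)^s\big]\le\kappa(v^s+w^s)+C_0\,\omega_s(v,w)\qquad(v,w\ge0).
\end{equation}
Then there is a steady state with $M_s\le B$, where $B$ depends only on $s,\kappa,C_0$. If $D$ is asymptotic to $D_a$, then \eqref{drift} holds with $\kappa=m_a(s)$.
\end{lemma}

\begin{proof}
Integrating \eqref{drift} gives $M_s(Q(f))\le\kappa M_s(f)+2C_0(1+M_s(f)^{1/s})^{s-1}$. For large $B$, the map $Q$ therefore preserves the set of distributions with unit mean and $M_s\le B$. This set is convex and weakly compact, and $Q$ is weakly continuous, so the Schauder--Tychonoff theorem gives a fixed point. For the last assertion, add \eqref{upper} with $R=\infty$ to its counterpart for $w^*$.
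\end{proof}

\section{Boltzmann models under the best control}

\subsection{Control and condensation}

In this subsection the control may also depend measurably on time. This covers policies that use the current distribution or its history.

\begin{theorem}\label{thmC}
Assume (C). Let $f_t$ solve \eqref{boltz} with a control that is admissible at each time, and let $X_t$ have law $f_t$. Then, for $0<\delta\le1$ and $T\ge4$,
\begin{equation}\label{cesaro}
\frac1T\int_0^T\Pp(X_t>\delta)\,dt\le C\delta^{-1/2}T^{-1/4}.
\end{equation}
In particular, no admissible control has a steady state. If $H>0$, then $M_s(f_t)\le e^{-ct}$ for some $s\in(0,1)$. The constants $C,c,s$ depend only on the law of $\eta$.
\end{theorem}

\begin{proof}
Let $s=1-\ve$ with $0<\ve\le1/2$. Since $m_a''$ is bounded on $[1/2,1]$ uniformly in $a$, we have $m_a(s)\le1-\ve H+C\ve^2$ for all $a\in[\ell,1]$. The function $x^s+y^s-(x+y)^s$ is nondecreasing in each variable, so
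\[
x^s+y^s-(x+y)^s\ge(2-2^s)\min(x,y)^s\ge\ve\min(x,y)^s .
\]
We apply this to both sums in \eqref{frozen}. As $(1-a)+(1-b)=1-\ell$, we may assume by symmetry that $1-b\ge(1-\ell)/2$. On the event $\{\eta_1\ge0\}$, both summands of $v^*$ are then at least $\min(\ell,(1-\ell)/2)\min(v,w)$. Hence
\[
\E\big[(v^*)^s+(w^*)^s\big]\le(1-\ve H+C\ve^2)(v^s+w^s)-2c\,\ve\min(v,w)^s ,
\]
and for almost every $t$
\[
\frac{d}{dt}M_s\le(-\ve H+C\ve^2)M_s-c\,\ve\,\delta\,\Pp(X_t>\delta)^2 .
\]
By Jensen's inequality, $0\le M_s\le1$. If $H>0$, a small fixed $\ve$ gives exponential decay. For any $H\ge0$, integration in time gives
\[
c\,\ve\,\delta\int_0^T\Pp(X_t>\delta)^2\,dt\le1+C\ve^2T .
\]
Taking $\ve=T^{-1/2}$ and using the Cauchy--Schwarz inequality, we obtain \eqref{cesaro}.
\end{proof}

\subsection{Control and Pareto tails}

In case (P) define
\begin{equation}\label{rstar}
r_*=\max\Big\{s\ge1:\ \min_{a\in[\ell,1]}m_a(s)\le1\Big\}.
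\end{equation}
The set in braces is closed, and it is bounded because $m_a(s)\ge\E(\ell+\eta)^s\to\infty$. Since $H<0$, we have $r_*>1$. By continuity $\min_am_a(r_*)=1$. Let $a_*$ be a minimizer, and put $D_*=D_{a_*}$.

\begin{theorem}\label{thmP}
Assume (P).
\begin{itemize}
\item[(a)] There is $c>0$, depending only on the law of $\eta$, such that every steady state of every admissible control satisfies
\[
\Sigma(\ve)\ge c\,\ve^{1-1/r_*}\qquad(0<\ve\le1).
\]
Moreover $M_{r_*}=\infty$, so that $\rho(f)\le r_*$.
\item[(b)] Every continuous admissible control that equals $D_*$ outside a bounded set has a steady state. Each of its steady states satisfies $\Pp(X>x)=O(x^{-r_*})$ and $\Sigma(\ve)=O(\ve^{1-1/r_*})$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $r=r_*$ and $W(x)=\E[X;X>x]$. We shall bound the wealth held at each level below $x$ in terms of $W(x)$. Fix $\vartheta>1$ with $\vartheta^2<\ell+h$. For $x\ge1$, $R=(1+h)x$ and $0<K\le x$, consider
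\[
\phi(v)=v\,\big(\min(v,R)^{r-1}-K^{r-1}\big)_+ .
\]
Let $a\in[\ell,1]$ be arbitrary. If $v\le x$, all arguments of $\phi$ in $T_a\phi(v)$ are at most $R$. Since $m_a(r)\ge1=m_a(1)$,
\[
T_a\phi(v)\ge\big(m_a(r)v^r-K^{r-1}v\big)_+\ge\phi(v).
\]
If $K/\vartheta<v\le K$, we have more precisely $\phi(v)=0$ and
\[
T_a\phi(v)\ge\Pp(\ell+\eta\ge\vartheta^2)\,\phi(\vartheta K)\ge cK^{r-1}v .
\]
If $v>x$, we use only $T_a\phi(v)\ge0$ and $\phi(v)\le R^{r-1}v$. Altogether, for all $a$ and $v$,
\[
T_a\phi(v)-\phi(v)\ge cK^{r-1}v\,\one_{\{K/\vartheta<v\le K\}}-R^{r-1}v\,\one_{\{v>x\}} .
\]
The function $\phi$ is integrable and satisfies the assumptions of Lemma~\ref{freeze}. Stationarity and \eqref{super} thus give
\[
\E[X;\,K/\vartheta<X\le K]\le C\,(x/K)^{r-1}W(x).
\]
We sum over those $K=x\vartheta^{-j}$, $j\ge0$, that are at least $1/2$. The corresponding intervals cover $[1/2,x]$, and $\sum K^{1-r}\le2^{r-1}/(1-\vartheta^{1-r})$. As $\E[X;X<1/2]\le1/2$, we find $1/2-W(x)\le Cx^{r-1}W(x)$. Therefore
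\begin{equation}\label{W}
W(x)\ge c\,x^{1-r}\qquad(x\ge1).
\end{equation}
It follows that $\E[X^r;X>x]\ge c$ for all $x\ge1$, so $M_r=\infty$.

Finally take $x=\ve^{-1/r}$. If $\Pp(X>x)\ge\ve$, then $\Sigma(\ve)\ge\ve x=\ve^{1-1/r}$. Otherwise $\Sigma(\ve)\ge W(x)$, and \eqref{W} applies.

(b) The control is asymptotic to $D_{a_*}$, and $m_{a_*}<1$ on $(1,r_*)$. Lemma~\ref{exist} gives existence, and Lemma~\ref{tail} with $s=r_*$ gives the tail bound. Hence $F^{-1}(1-z)=O(z^{-1/r_*})$, which we integrate over $(0,\ve)$.
\end{proof}

\subsection{Control and slim tails}

Pairwise balance imposes a further obstruction, which is present for every risk. When two rich agents meet, the control has nobody poor to give their wealth to.

\begin{proposition}\label{floor}
Let $0<k\le h$ and $\pi=\Pp(\eta\ge k)>0$. There is $c>0$, depending only on $k$ and $\pi$, such that every steady state of every admissible control satisfies
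\[
\Sigma(\ve)\ge c\,\ve\,(\log1/\ve)^{\log_2(1+k)}\qquad(0<\ve\le1/2).
\]
In particular, no steady state has bounded support.
\end{proposition}

\begin{proof}
Write $X=F^{-1}(\xi_1)$ and $Y=F^{-1}(\xi_2)$, with $\xi_1,\xi_2$ uniform on $(0,1)$ and $\xi_1,\xi_2,\eta$ independent. Let $G=\{\xi_1>1-\ve,\ \xi_2>1-\ve,\ \eta\ge k\}$. By symmetry and \eqref{adm}, $\E[D(X,Y)\mid G]=A(\ve)$. Hence $\E[X^*\mid G]\ge(1+k)A(\ve)$. Since $X^*$ has law $f$ and $\Pp(G)=\pi\ve^2$,
\[
A(\pi\ve^2)\ge(1+k)A(\ve)\qquad(0<\ve\le1).
\]
From $A(1)=1$ we get $A(\pi^{2^n-1})\ge(1+k)^n$ for all $n\ge0$. Here $\pi<1$, because $\eta$ is centered. Given $\ve$, take the largest $n$ with $\pi^{2^n-1}\ge\ve$. Then $2^{n+1}>\log(1/\ve)/\log(1/\pi)$ and $A(\ve)\ge(2^n)^{\log_2(1+k)}$.
\end{proof}

In case (S) this obstruction determines the best tail. Here $h<1$, and we set
\[
\alpha=\log_2(1+h),\qquad q=\frac1{1-\alpha},\qquad\theta=\frac{1+h}2,\qquad a_0=\frac{1-h}2 ,
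\]
so that $2\theta^q=1$. The rule $D_{a_0}$ makes the two agents equally rich when both obtain the best return $h$. It need not be admissible, so we truncate it:
\begin{equation}\label{Dstar}
D_*(v,w)=\min\Big\{\max\big\{D_{a_0}(v,w),\,\ell v\big\},\ v+(1-\ell)w\Big\}.
\end{equation}
The reflection $z\mapsto v+w-z$ maps the interval in \eqref{adm} for $(v,w)$ onto the one for $(w,v)$, and it maps $D_{a_0}(v,w)$ to $D_{a_0}(w,v)$. Hence $D_*$ is admissible.

\begin{theorem}\label{thmS}
Assume (S), and let $D_*$ be given by \eqref{Dstar}.
\begin{itemize}
\item[(a)] Every continuous admissible control that equals $D_*$ outside a bounded set has a steady state. Each of its steady states satisfies, for some $c,C>0$,
\begin{equation}\label{weibull}
\Pp(X>x)\le Ce^{-cx^{1/\alpha}},\qquad\Sigma(\ve)\le C\ve(\log1/\ve)^\alpha\quad(\ve\le1/2).
\end{equation}
\item[(b)] No steady state of an admissible control satisfies either bound with a smaller positive exponent in place of $\alpha$. If $\Pp(\eta=h)>0$, every such steady state has $\Sigma(\ve)\ge c\,\ve(\log1/\ve)^\alpha$ for $\ve\le1/2$, with $c$ independent of the control.
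\item[(c)] If $\Pp(\eta=h)>0$ and $a\ne a_0$, no steady state of $D_a$ satisfies \eqref{weibull}. If moreover $2\ell+h>1$, only nonlinear controls attain \eqref{weibull}.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Lambda(t)=\log\E e^{tX}$ for $t\ge0$. Jensen's inequality gives
\begin{equation}\label{jensen}
tA(\ve)\le\Lambda(t)+\log(1/\ve).
\end{equation}
For any exponent $\alpha\in(0,1)$ and $q=1/(1-\alpha)$, each bound in \eqref{weibull} is equivalent to $\Lambda(t)=O(t^q)$ as $t\to\infty$. Indeed, the latter implies the second bound by \eqref{jensen} with $t=(\log1/\ve)^{1-\alpha}$. The second bound implies the first because $F^{-1}(1-\ve)\le A(\ve)$. The first implies $\Lambda(t)=O(t^q)$ by Young's inequality $tx\le\frac c2x^{1/\alpha}+Ct^q$. Part (b) now follows from Proposition~\ref{floor}, with $k$ close to or equal to $h$.

(a) Put $a_*=\max(\ell,a_0)$. The function $D_*-D_{a_*}$ is Lipschitz and vanishes on both axes, so the control is asymptotic to $D_{a_*}$. Since $a_*+h\le1$ and $0<a_*<1$, we have $m_{a_*}(s)<1$ for all $s>1$. By Lemmas~\ref{exist} and~\ref{tail}, steady states exist and have all moments finite.

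From $D_*\le\max(\ell v,D_{a_0})$ we get, for some constant $K>0$,
\[
X^*\le\max\big\{(\ell+\eta)X,\ \theta(X+Y),\ K\big\}.
\]
As $\ell+\eta\in[0,1]$, we have $\E(\ell+\eta)^n\le\ell$ for $n\ge1$. Consequently
\begin{equation}\label{moments}
(1-\ell)M_n\le\theta^n\sum_{j=0}^n\binom njM_jM_{n-j}+K^n ,
\end{equation}
and this is trivially true for $n=0$.

We first show that $\Lambda$ is finite near zero. Choose $n_0\ge1$ such that $(n+1)\theta^n+K^n/n!\le1-\ell$ for $n>n_0$. Then choose $B\ge1$ such that $z_n:=M_n/(n!B^n)\le1$ for $n\le n_0$. If $n>n_0$ and $z_j\le1$ for $j<n$, then \eqref{moments} gives
\[
(1-\ell-2\theta^n)z_n\le(n-1)\theta^n+K^n/n!\le1-\ell-2\theta^n .
\]
The right-hand side is positive, so $z_n\le1$. By induction this holds for all $n$, and $\Lambda(t_0)<\infty$ for $t_0=1/(2B)$.

Next multiply \eqref{moments} by $t^n/n!$ and sum. This gives $(1-\ell)e^{\Lambda(t)}\le e^{2\Lambda(\theta t)}+e^{Kt}$, and hence
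\[
\Lambda(t)\le2\Lambda(\theta t)+Kt+c_1,\qquad c_1=\log\frac2{1-\ell}.
\]
The nondecreasing function $g(t)=\Lambda(t)+Kt/h+c_1$ thus satisfies $g(t)\le2g(\theta t)$. We iterate until the argument falls below $t_0$. Since $2\theta^q=1$, this yields $g(t)\le2(t/t_0)^qg(t_0)$ for $t\ge t_0$, which proves \eqref{weibull}.

(c) Suppose that a steady state of $D_a$ has $\Lambda(t)=O(t^q)$, and put $\psi=\Lambda+\log\Pp(\eta=h)$. Restricting $\E e^{tX^*}$ to the event $\{\eta=h\}$ gives
\[
\psi(t)\ge\psi\big((a+h)t\big)+\psi\big((1-a)t\big).
\]
By (b) and \eqref{jensen}, $\Lambda(t)\ge c\,tz^\alpha-z$ for all $z\ge\log2$. Optimizing in $z$, we see that $L=\liminf_{t\to\infty}\psi(t)/t^q$ is positive. It is finite by assumption, and
\[
L\ge\big((a+h)^q+(1-a)^q\big)L .
\]
By strict convexity, the factor in brackets exceeds $2\theta^q=1$ unless $a=a_0$. Finally, $a_0\ge\ell$ if and only if $2\ell+h\le1$.
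\end{proof}

\section{The cost of changing the tail}

In this section the uncontrolled model is in its Pareto regime. That is, $m_p(r)=1$ for some $r\in(1,\infty)$, and $r$ is the uncontrolled index \cite{MT}. For a steady state of an admissible control we write $U=u(X,Y)$ for the transfer.

\subsection{Controls with finite moments}

The next result is a nonlinear counterpart of a dichotomy of Alsmeyer, Damek and Mentemeier \cite{ADM}. In their setting the additive term is independent of $X$ and $Y$, and the proof uses holomorphic continuation. Here $U$ is a function of $(X,Y)$, and we argue by truncation.

\begin{proposition}\label{gap}
Let $f$ be a steady state of an admissible control. If $\E|U|^k<\infty$ for some $k>1$, then either $\rho(f)=r$ or $\rho(f)\ge k$. If $u$ is bounded, then $\rho(f)=r$.
\end{proposition}

\begin{proof}
Write $\rho=\rho(f)$ and suppose $\rho<k$.

Assume first that $\rho<r$. Since $(\rho-1)k/(k-1)<\rho$, there is $s\in(\rho,r)$ with $(s-1)k/(k-1)<\rho$. Then $M_{s-1}<\infty$, and $\E[|U|(X+Y)^{s-1}]<\infty$ by H\"older's inequality. Thus $\E e_s(X,Y)<\infty$ for $a=p$. Lemma~\ref{tail} gives $\rho\ge s$, a contradiction.

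Assume next that $\rho>r$, so that $m_p(\rho)>1$. Choose $1<s<\rho<t<k$ so close to $\rho$ that
\[
\kappa:=\E\min\big\{(p+\eta)^s,(p+\eta)^t\big\}+(1-p)^t>1,
\]
and choose $\delta\in(0,1)$ with $(1-\delta)^{-t}<\kappa$. The function $\phi(v)=\min(v^t,R^{t-s}v^s)$ is integrable and superadditive, and $\phi(zv)\ge\min(z^s,z^t)\phi(v)$ for $z\ge0$. Put $Z=(p+\eta)X+(1-p)Y$, so that $X^*=Z+U$. Either $X^*\ge(1-\delta)Z$ or $Z\le|U|/\delta$. Therefore
\[
\kappa\,\E\phi(X)\le\E\phi(Z)\le(1-\delta)^{-t}\,\E\phi(X)+\delta^{-t}\,\E|U|^t .
\]
This bounds $\E\phi(X)$ uniformly in $R$. Hence $M_t<\infty$, again a contradiction, and the first assertion is proved.

For $r<s<\rho$, the inequalities $\E Z^s\ge m_p(s)M_s$ and $\|Z\|_s\le\|X^*\|_s+\|U\|_s$ give
\begin{equation}\label{mink}
\big(m_p(s)^{1/s}-1\big)\|X\|_s\le\|U\|_s .
\end{equation}
If $u$ is bounded and $\rho\ne r$, then $\rho=\infty$ by the first assertion. The existence of $r$ forces $p+h>1$, and $m_p(s)^{1/s}\to p+h$ as $s\to\infty$. By \eqref{mink}, $X$ is then bounded, which contradicts Proposition~\ref{floor}.
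\end{proof}

\subsection{The least quadratic cost}

We measure the effort by $J=\E U^2$, the stationary value of the penalization used in \cite{DPT}. Since $m_p(2)=(1+\lambda^2)/2+\sigma$, the condition $r<2$ means $\lambda^2>1-2\sigma$.

\begin{theorem}\label{thmJ}
Assume $1<r<2$ and $\sigma<1/2$, and put
\[
J_*=\sigma\Big(\frac{\lambda^2}{1-2\sigma}-1\Big)>0 .
\]
\begin{itemize}
\item[(a)] Every steady state of an admissible control with $J<J_*$ has Pareto index exactly $r$.
\item[(b)] Assume also $\ell+\sigma\le1$. Then (P) or (S) holds. For each $\delta>0$ there is an admissible control with a steady state that has $J<J_*+\delta$ and satisfies the optimal bounds of Theorem~\ref{thmP}(b) or Theorem~\ref{thmS}(a), respectively.
\end{itemize}
\end{theorem}

\begin{proof}
Consider any steady state with $M_2<\infty$, and set
\[
N=D(X,Y)-\frac{X+Y}2=\lambda\frac{X-Y}2+U,\qquad d=\|N\|_2,\qquad\tau=\Big\|\frac{X-Y}2\Big\|_2 .
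\]
The three terms in $X^*=(X+Y)/2+N+\eta X$ are uncorrelated, because $N$ is antisymmetric in $(X,Y)$ and $\eta$ is centered. The variance of $X$ is $2\tau^2$, so stationarity gives $2\tau^2=\tau^2+d^2+\sigma(1+2\tau^2)$. That is,
\begin{equation}\label{var}
(1-2\sigma)\tau^2=d^2+\sigma .
\end{equation}

(a) Suppose $J<\infty$ and $\rho(f)\ne r$. Proposition~\ref{gap} gives $\rho(f)\ge2$, and letting $s\uparrow2$ in \eqref{mink} gives $M_2<\infty$. By the Cauchy--Schwarz inequality and \eqref{var},
\[
d+\sqrt{J_*}\le\sqrt{d^2+\sigma}\,\sqrt{1+J_*/\sigma}=\lambda\tau .
\]
The triangle inequality gives $\lambda\tau\le d+\sqrt J$. Hence $J\ge J_*$.

(b) Put $\lambda_1=(1-2\sigma)/\lambda\in(0,\lambda)$ and $a_1=(1+\lambda_1)/2$. Then $a_1\ge1-\sigma\ge\ell$, so $D_{a_1}$ is admissible. Also $m_{a_1}(2)<1$, since $\lambda_1^2<\lambda\lambda_1=1-2\sigma$. Thus either (S) holds, or (P) holds with $r_*>2$. Let $D_*$ and $a_*$ be as in the corresponding part of Section~3. In both cases $m_{a_*}(2)<1$, so we can fix $s>2$ with $\kappa=\max(m_{a_1}(s),m_{a_*}(s))<1$.

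Let $\chi_R$ be a continuous function of $v+w$ with values in $[0,1]$, equal to $1$ for $v+w\le R$ and to $0$ for $v+w\ge2R$. The control
\[
D^R=\chi_RD_{a_1}+(1-\chi_R)D_*
\]
is continuous and admissible. Both $D_{a_1}$ and $D_*$ satisfy \eqref{drift}. By convexity of $x^s$, so does $D^R$, with constants independent of $R$. Lemma~\ref{exist} gives steady states $f_R$ with $M_s(f_R)\le B$ for all $R$. They satisfy the optimal tail bounds, because $D^R=D_*$ outside a bounded set.

Under $f_R$ we have
\[
\E|D^R-D_{a_1}|^2(X,Y)\le\E\big[(X+Y)^2;X+Y>R\big]\le2^sBR^{2-s}\longrightarrow0 .
\]
So $N=\lambda_1(X-Y)/2+o(1)$ in $L^2$ as $R\to\infty$, and $\tau$ stays bounded. By \eqref{var}, $\tau^2\to\sigma/(1-2\sigma-\lambda_1^2)$. Therefore
\[
J\longrightarrow\frac{\sigma(\lambda-\lambda_1)^2}{1-2\sigma-\lambda_1^2}=\sigma\Big(\frac\lambda{\lambda_1}-1\Big)=J_* .\qedhere
\]
\end{proof}

The relation $\lambda\lambda_1=1-2\sigma$ is the analogue of the reflection of unstable poles in minimum-energy linear regulation \cite{KS}.

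\section{A comparison with the instantaneous controls}

\subsection{The phase diagram for the two-point risk}

Let $\eta=\pm\mu$ with equal probabilities, so that $\ell=h=\mu$ and $\sigma=\mu^2$. Then
\[
m_a'(1)=\tfrac12(a+\mu)\log(a+\mu)+\tfrac12(a-\mu)\log(a-\mu)+(1-a)\log(1-a).
\]
This is convex in $a$, with a critical point where $a^2-\mu^2=(1-a)^2$, that is, at $a=(1+\mu^2)/2$. Substitution gives
\[
H=(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)-\log2 ,
\]
which increases with $\mu$ and vanishes at $\mu_c\approx0.7799$. Case (S) is $\mu\le1/2$, and $2\ell+h>1$ means $\mu>1/3$. Theorems~\ref{thmC}--\ref{thmS} now give Table~\ref{tab}.

For $\mu\le1/2$, the variance feedback of \cite{DPT} never produces the best tail, since it has $a>1/2>a_0$. The control \eqref{Dstar} may leave the richer agent with less than half of the common wealth before the risk is revealed, because he carries the larger risk.

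For $\mu>1/2$ and $s\ge2$, Jensen's inequality shows that $m_a(s)$ increases with $a\in[\mu,1]$. Moreover $m_\mu(2)\le1$ exactly when $\mu\le2/3$. So for $1/2<\mu\le2/3$ we have $a_*=\mu$, and $r_*$ is the root larger than one of
\[
\tfrac12(2\mu)^{s}+(1-\mu)^{s}=1 .
\]
In this range the variance feedback, pushed to the solvency limit, gives the optimal order among all controls. For $\mu>2/3$, no control has a steady state with finite variance.

Close to $\mu_c$, a stronger transfer can be harmful. At $\mu=0.775$ one finds $m_\mu'(1)\approx0.004>0$, while $H\approx-0.010<0$. The strongest admissible linear transfer, $a=\mu$, then leads to condensation \cite{MT}, whereas $a=(1+\mu^2)/2$ has a steady state.

\subsection{The parameters of the numerical tests}

The simulations in \cite{DPT} use $\lambda=0.95$ and $\mu=0.25$. For these values $r\approx1.76$ and $J_*=11/5600\approx0.00196$. Any budget above $J_*$ suffices for a tail bounded by $C\exp(-cx^{3.1})$.

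For comparison, a linear control with $a=(1+\lambda')/2$ has all moments finite only if $a+\mu\le1$, that is, $\lambda'\le1/2$. By \eqref{var} its cost is $\sigma(\lambda-\lambda')^2/(1-2\sigma-\lambda'^2)$, which decreases in $\lambda'$ on this range. It is therefore at least $0.02025$, more than ten times $J_*$.

The Gini feedback of \cite{DPT} transfers a fixed amount whenever the difference in wealth exceeds a threshold, so it is bounded. By Proposition~\ref{gap}, each of its steady states has the uncontrolled index $r$, whatever the value of $\beta$. The change of slope reported in Test~1 of \cite{DPT} can thus describe only a finite range of wealth. This does not affect the reduction of the Gini coefficient observed there.

\subsection{Pairwise and global balance}

It is shown in \cite{DPT} that the variance feedback and the global redistribution of \cite{BST} lead to the same Fokker--Planck limit. At the Boltzmann level, pairwise and global balance have different power. The rule $v^*=(\ell+\eta)v+1-\ell$ does not see the risk and creates no debts, but it balances the budget only over the whole population. With independent copies $\eta_i$ of $\eta$, the law of
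\[
(1-\ell)\sum_{n\ge0}\prod_{i=1}^n(\ell+\eta_i)
\]
is stationary for this rule. It has unit mean even in case (C), and it has bounded support if $\ell+h<1$. By Theorem~\ref{thmC} and Proposition~\ref{floor}, neither is possible under pairwise balance.

\section{Conclusions}

For the CPT model with bounded risk, we have determined the best tail exponent that can be reached by transfers which are balanced within each trade, are fixed before the risk is revealed, and create no debts. The answer depends only on the law of the risk. Linear controls are optimal for avoiding condensation, and for the Pareto index whenever a power tail is unavoidable. Nonlinear controls can be strictly better when the tail is slim. Under the assumptions of Theorem~\ref{thmJ}, a single cost threshold separates no change of the index from the best possible tail.

We have not proved uniqueness or attractivity of the steady states of the nonlinear controls, although the tail bounds hold for all of their steady states. The optimal constants in Table~\ref{tab}, and the least cost when $\ell+\sigma>1$, are also not determined here.

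\end{document}
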